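# Single-Timescale Actor-Critic Solves the Linear Quadratic Regulator at Every Stepsize Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-time guarantees for single-timescale actor-critic on the linear quadratic regulator (LQR) require the ratio of the actor and critic stepsizes to lie below a threshold that depends on the unknown system. We remove this requirement. We keep the actor update and the temporal-difference (TD) error of Chen, Duan and Zhao, and replace the feature vector in the critic update by a trace that has no tuning parameter. The resulting single-sample method converges globally at every ratio, with constants that stay bounded as the ratio grows. It runs on one trajectory without projections, and after a critic warm-up all its policies are stabilizing with high probability. The sample complexity improves from $\mathcal O(\epsilon^{-2})$ to $\mathcal O(\epsilon^{-1})$, with stepsizes that depend only on the horizon. The results also cover multiplicative noise, where the state may lack a fourth moment.

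## 1 Introduction

An actor-critic (AC) method improves a policy while it is still learning the value of that policy. In the single-sample single-timescale form, each transition triggers one critic step of size $\beta$ and one actor step of size $\alpha=c\beta$.

Chen, Duan and Zhao [2024] proved that this form finds the optimal LQR policy. With $\beta=T^{-1/2}$, their cost estimation error, critic error and optimality gap are $\mathcal O(T^{-1/2})$. Their theorem has three restrictions:

1. The ratio $c$ must be below a system-dependent threshold.
2. All iterates are assumed to be bounded and uniformly stabilizing.
3. Each state is drawn afresh from the stationary distribution of the current policy.

Other algorithms have faster rates or avoid the last two restrictions (Table 1). As far as we know, every sampled AC analysis for LQR keeps some form of the first. The common argument needs the critic to track the value of the current policy, and so it slows the actor down. A model-free learner cannot compute how slow is slow enough. This leads to the question:

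*Can a single-sample actor-critic solve LQR whatever the ratio of its stepsizes?*

| Reference | Data per actor step | Stepsizes | Stability of iterates | Sample complexity |
|---|---|---|---|---|
| Chen et al. [2024] | one transition | ratio below a threshold | assumed | $\mathcal O(\epsilon^{-2})$ |
| Zhou and Lu [2023] | batch | system-dependent | assumed | $\tilde{\mathcal O}(\epsilon^{-1})$ |
| Zeng and Doan [2024] | one transition | system-dependent | assumed | $\tilde{\mathcal O}(\epsilon^{-1})$ |
| Ju et al. [2025] | inner loop | system-dependent | proved | $\tilde{\mathcal O}(\epsilon^{-1})$ |
| Li and Xie [2026] | two rollouts | system-dependent | proved | $\tilde{\mathcal O}(\epsilon^{-1})$ |
| **This paper** | one transition | **any ratio, no system constants** | proved | $\mathcal O(\epsilon^{-1})$ |

*Table 1: Model-free policy optimization for LQR.*

We answer it positively after changing the direction of the critic step. Our contributions are as follows.

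- **Every ratio.** We prove the bounds of Chen et al. for every $c>0$, on one on-policy trajectory and without assuming stability. The constants are uniform over $c\ge\underline c$, for any fixed $\underline c>0$. The actor stepsize may even stay constant while the critic stepsize tends to zero.
- **Rate and scope.** The gap is $\mathcal O(\log^2T/T)$ for the last iterate and $\mathcal O(1/T)$ for a tail average. The system matrices may be random. With off-policy data, the initial actor need not be stabilizing.
- **The role of the critic.** With the unmodified critic and a large ratio, the cost can rise by an arbitrary factor, even from an exact initial critic. With the trace it at most doubles.

### 1.1 Related Work

**Actor-critic methods.** In finite discounted problems, policy mirror descent with one-step TD evaluation converges with arbitrary constant policy steps [Liu et al., 2025; Q. Chen et al., 2026]. Hamza and Chen [2026] analyze sampled single-loop methods in that setting. Our potential is a matrix version of the comparison with an optimal policy used by Even-Dar et al. [2009] and Lan [2023]. For LQR it must also prove boundedness, because an intermediate policy can have infinite cost.

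**RL algorithms for LQR.** Global convergence was shown for policy gradient by Fazel et al. [2018] and for double-loop AC by Yang et al. [2019]. Table 1 lists later improvements. The closest work on stepsizes is by Na and Lee [2026]. Up to the order of the two updates, they study the noiseless version of our recursion (8). They prove monotone convergence when the initial critic dominates its Bellman backup, and our Lemma 4 adapts that monotonicity argument. For a general positive definite critic, they need a stabilizing initial gain and an actor stepsize below a threshold depending on $\beta$. They leave sampled updates open. Our Lemma 3 gives convergence from any gain, with a bound on $\alpha$ that does not depend on $\beta$. Random system matrices have been treated by dynamic programming [De Koning, 1982], rollout-based policy gradient [Gravell et al., 2021] and asymptotic analysis of Q-learning [Du et al., 2022].

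**Matrix gains.** Preconditioned TD learning is well established [Choi and Van Roy, 2006; Devraj and Meyn, 2017]. Our trace resembles the Neumann-series inverse of Agarwal et al. [2017]. Its telescoping property is inspired by the decorrelating weights of Deshpande et al. [2018].

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathrm{svec}$ for the isometric vectorization of symmetric matrices. The blocks of a symmetric matrix $\Omega$ with respect to $z=(x,u)$ are $\Omega^{ij}$. The constant $C$ may change from line to line.

## 2 Preliminaries

### 2.1 Linear Quadratic Regulator

The state $x\in\mathbb R^d$ and action $u\in\mathbb R^k$ evolve by
$$x_t'=A_tx_t+B_tu_t+w_t .$$
The running cost is $c_t=z_t^\top Sz_t$, where $z_t=(x_t,u_t)$ and $S=\mathrm{diag}(Q,R)\succ0$. A gain $K$ defines the policy $u\sim\mathcal N(-Kx,\sigma^2I)$, with $\sigma>0$ fixed. Put $F_t=[A_t\ B_t]$ and
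$$\mathcal P_K\Omega=\begin{bmatrix}I\\-K\end{bmatrix}^\top\Omega\begin{bmatrix}I\\-K\end{bmatrix},\qquad \mathcal FP=\mathbb E[F_t^\top PF_t],\qquad \mathcal L_K=\mathcal F\mathcal P_K .$$
These linear maps preserve the semidefinite order. We call $K$ *stabilizing* if $\mathcal L_K$ has spectral radius below one. This is mean-square stability, and it reduces to $\rho(A-BK)<1$ for constant matrices.

**Assumption 1.** The sequences $(F_t)$ and $(w_t)$ are i.i.d., independent of each other, and have sub-Gaussian entries. The noise $w_t$ has mean zero and a density, so its covariance $D_0$ is positive definite. A stabilizing gain exists.

Chen et al. [2024] consider the case of constant $F_t$ and Gaussian $w_t$.

### 2.2 Actor-Critic for Linear Quadratic Regulator

Let $z'$ be the pair that follows $z$ when the next action uses gain $K$. Then
$$\mathbb E[z'^\top\Omega z'\mid z]=z^\top(\mathcal L_K\Omega)z+j(\Omega,K),\qquad j(\Omega,K):=\mathrm{Tr}(D_0\mathcal P_K\Omega)+\sigma^2\mathrm{Tr}\,\Omega^{22}.\tag{1}$$
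For stabilizing $K$, let $\Omega_K$ solve $\Omega_K=S+\mathcal L_K\Omega_K$. By (1), $z^\top\Omega_Kz$ is the Q-function up to a constant, and the time-average cost is $J(K)=j(\Omega_K,K)$. We write $\theta_K=(\mathrm{svec}\,\Omega_K,J(K))$.

The natural gradient estimate given by a critic $\Omega$ is $E(\Omega,K)=\Omega^{22}K-\Omega^{21}$. Expanding the square gives
$$\mathcal P_{K+\Gamma}\Omega=\mathcal P_K\Omega+\Gamma^\top E(\Omega,K)+E(\Omega,K)^\top\Gamma+\Gamma^\top\Omega^{22}\Gamma .\tag{2}$$

The following facts are standard, and Appendix B proves them.

**Lemma 1.**

1. If $W\succeq0$ and $\mathcal L_KW\preceq W-aS$ with $a>0$, then $K$ is stabilizing and $\Omega_K\preceq W/a$.
2. The sublevel sets of $J$ are compact. A minimizer $K^*$ exists, and $\Omega^*=\Omega_{K^*}$ satisfies $E(\Omega^*,K^*)=0$. Moreover, $\mathcal L_K\Omega^*\succeq\Omega^*-S$ for every $K$.
3. Put $\theta^*=\theta_{K^*}$ and $J^*=J(K^*)$. On any compact set of stabilizing gains, $\|\theta_K-\theta^*\|^2+J(K)-J^*\le C\|K-K^*\|^2$.

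## 3 Single-sample Single-timescale Actor-Critic with a Trace

The critic is $\theta_t=(\mathrm{svec}\,\Omega_t,\eta_t)$, where $\eta_t$ estimates the average cost. The feature is $\varphi_t=\varphi(z_t)$, with $\varphi(z)=(\mathrm{svec}(zz^\top),1)$. Actions are generated by a behavior gain $K_t^{\rm b}$, which equals $K_t$ in on-policy learning.

> **Algorithm 1.** Input: a gain $K_0$, a critic, stepsizes $\alpha,\beta$, and a warm-up length $T_0$. Set $M_{-T_0}=I$ and $K_t=K_0$ for $t\le0$. For $t=-T_0,\dots,T-1$:
>
> 1. Let $x_t=x'_{t-1}$, starting from a given state.
> 2. Play $u_t\sim\mathcal N(-K^{\rm b}_tx_t,\sigma^2I)$ and observe $c_t$ and $x_t'$.
> 3. Set $z_t'=(x_t',-K_tx_t'+\sigma\zeta_t)$ with a fresh $\zeta_t\sim\mathcal N(0,I)$.
> 4. $\delta_t=c_t-\eta_t+z_t'^\top\Omega_tz_t'-z_t^\top\Omega_tz_t$.
> 5. $\psi_t=M_t\varphi_t/\|\varphi_t\|^2$ and $M_{t+1}=M_t-\psi_t\varphi_t^\top+I$.
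> 6. $\theta_{t+1}=\theta_t+\beta\delta_t\psi_t$.
> 7. If $t\ge0$, $K_{t+1}=K_t-\alpha E(\Omega_t,K_t)$.

Line 1 may be replaced by a fresh draw from the stationary distribution of $K_t^{\rm b}$, as in Chen et al. All our results hold for both sampling schemes.

Lines 4 and 7 are their TD error and actor update. The change is that the critic moves along the trace $\psi_t$ instead of the feature. The trace has no stepsize and needs no matrix inversion. It costs $\mathcal O((d+k)^4)$ memory and operations per step, compared with $\mathcal O((d+k)^2)$ for plain TD. Its purpose is the identity
$$\psi_t\varphi_t^\top=I+M_t-M_{t+1}.\tag{3}$$
Plain TD multiplies the Bellman residual by a policy-dependent covariance, which does not preserve the semidefinite order. By (3), our critic multiplies it by the identity plus a telescoping term, along every sample path.

## 4 Main Theory

We consider two settings.

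- **On-policy:** $K_t^{\rm b}=K_t$, the gain $K_0$ is stabilizing, $T_0=T$, and the initial critic is arbitrary.
- **Off-policy:** $K_t^{\rm b}$ is a fixed stabilizing gain, $T_0=0$, the gain $K_0$ is arbitrary, and $\Omega_0\succ0$.

The on-policy warm-up at most doubles the number of samples. Without it, a fast actor following an arbitrary initial critic can destabilize the system [Na and Lee, 2026]. Define
$$\mathrm{err}_t=\|\theta_t-\theta^*\|+\|K_t-K^*\|.$$

**Theorem 1.** *Suppose Assumption 1 holds, and fix any $\underline c>0$. In either setting there are constants $C,\kappa>0$, depending only on the system, $\sigma$, the inputs other than $\alpha,\beta,T_0$, and $\underline c$, with the following property. Let $T\ge3$, $p\in(0,1)$ and $\ell=\log(T/p)$, and suppose that*
$$\underline c\,\beta\le\alpha\le\kappa,\qquad \frac1{\kappa T}\le\beta\le\frac{\kappa}{\ell^7}.\tag{4}$$
*Then there is an event $\mathcal E$ of probability at least $1-p$ such that, for all $0\le t\le T$,*
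$$\mathbf 1_{\mathcal E}\,\mathrm{err}_t^2\le C\big(e^{-\kappa\beta t}+\beta\ell^3\big),\qquad \mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{err}_t^2\big]\le C\big(e^{-\kappa\beta t}+\beta\big).$$
*In the on-policy setting, on $\mathcal E$, every $K_t$ is stabilizing and $J(K_t)\le2J(K_0)$.*

Condition (4) asks each stepsize to be small. It does not ask the actor stepsize to be small relative to the critic stepsize. The event $\mathcal E$ takes the place of the stability assumption.

**Corollary 1.** *Consider the on-policy setting with $\alpha=c\beta$ for any $c>0$, and let $p=T^{-10}$. The following hold for all sufficiently large even $T$.*

1. *If $\beta=T^{-1/2}$, then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\mathbf 1_{\mathcal E}\big(\|\theta_t-\theta_{K_t}\|^2+J(K_t)-J^*\big)\Big]\le \frac C{\sqrt T}.$$
2. *If $\beta=(\log T)^2/T$, then $\mathbb E[\mathbf 1_{\mathcal E}(J(K_T)-J^*)]\le C(\log T)^2/T$.*
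3. *If $\beta=T^{-2/3}$ and $\bar K=\frac2T\sum_{t=T/2}^{T-1}K_t$, then $\mathbb E[\mathbf 1_{\mathcal E}(J(\bar K)-J^*)]\le C/T$.*

*Parts 2 and 3 also hold off-policy. The constant $C$ is uniform over $c\ge\underline c$.*

Part 1 gives the three bounds of Chen et al., with their stepsizes and for every ratio. Part 3 gives sample complexity $\mathcal O(\epsilon^{-1})$, which is the order of the known lower bounds for additive noise [Wagenmaker et al., 2021].

### 4.1 Proof Sketch

We never compare the critic with the value of the current policy in order to prove convergence. Both the actor and the critic are compared directly with the optimum.

**Step 1: Trace analysis.** The matrix $M_t$ is a sum of products of projections. These products decay geometrically, so $\|M_t\|$ has an exponential tail (Lemma 2). Only second moments of the state are used.

**Step 2: Interconnected iteration analysis.** By (3), the algorithm is a perturbed relaxed Bellman iteration coupled to the actor. The critic is bounded below by monotonicity. To bound it above, we add $\frac\beta\alpha\mathcal F\big((K_t-K^*)^\top(K_t-K^*)\big)$ to it. In the increment of this sum, the Bellman operator of $K_t$ is replaced by that of $K^*$. A linear functional of the sum is then a Lyapunov function at every ratio (Lemma 3).

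**Step 3: Closed-loop stability analysis.** After the warm-up, the Bellman residual is nearly zero. Actor steps can only lower it, up to noise. The critic therefore certifies the stability of each policy (Lemma 4).

**Step 4: Global convergence analysis.** The perturbation is a martingale term plus a telescoping term. The second is small because the total movement of the actor is controlled by that of the critic, uniformly in $\alpha$. An induction closes the argument.

## 5 An Example

The stability guarantee of Theorem 1 fails for the plain TD critic, even after a perfect warm-up.

**Proposition 1.** *For each $\lambda\in(1/2,1)$ and each sufficiently large $c$, there is a scalar system with additive Gaussian noise and a gain with $|A-BK_0|=1/2$ and $J(K_0)=51$ for which the following holds. Run Algorithm 1 of Chen et al. [2024] with ratio $c$, sufficiently large projection radii, and the exact initial critic $\theta_{K_0}$. With probability tending to one as $T\to\infty$, it reaches a gain with $\lambda<|A-BK_t|<1$ and $J(K_t)\ge2/(1-\lambda^2)$.*

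The proof is in Appendix C. A fast actor reduces the cost before the cost estimator can follow. The resulting negative TD errors make $\Omega_t^{22}$ negative, and the actor then moves uphill.

## 6 Conclusion and Discussion

With a trace in the critic update, single-sample actor-critic solves LQR at every stepsize ratio and at the rate $1/T$. The price is a larger cost per step. We have not optimized the constants, and the horizon at which the guarantees begin depends on the system. Proposition 1 concerns transients only. We do not settle whether the unmodified algorithm converges at every ratio when its iterates are assumed to be uniformly stabilizing.

# Supplementary Material

## A Proof of Main Theorems

No constant below depends on $\alpha,\beta,T$ or $p$. Let $\mathcal H_t$ be the history up to and including $z_t$. The variables $\theta_t,\psi_t,M_{t+1}$ and $K_{t+1}$ are $\mathcal H_t$-measurable, while $(F_t,w_t,\zeta_t)$ is independent of $\mathcal H_t$. We abbreviate
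$$G_t=\Omega_t^{22},\qquad E_t=E(\Omega_t,K_t),\qquad \tilde K_t=K_t-K^*,\qquad \mathcal L_*=\mathcal L_{K^*}.$$

By (1), $\delta_t=\varphi_t^\top g_t+\xi_t$ with $\mathbb E[\xi_t\mid\mathcal H_t]=0$, where
$$g_t=\big(\mathrm{svec}(S+\mathcal L_{K_t}\Omega_t),\ j(\Omega_t,K_t)\big)-\theta_t .$$
Identity (3) therefore gives
$$\theta_{t+1}=\theta_t+\beta g_t+\beta(M_t-M_{t+1})g_t+\beta\xi_t\psi_t.\tag{5}$$
We filter out the last two terms, as in the classical analysis of Q-learning [Bertsekas and Tsitsiklis, 1996]. Set $\Xi_{-T_0}=0$ and
$$\Xi_{t+1}=(1-\beta)\Xi_t+\beta(M_t-M_{t+1})g_t+\beta\xi_t\psi_t.\tag{6}$$
Write $\Xi_t=(\mathrm{svec}\,U_t,\Xi_t^\eta)$, $W_t=\Omega_t-U_t$ and $\bar\eta_t=\eta_t-\Xi_t^\eta$. Subtracting (6) from (5) yields
$$\bar\eta_{t+1}=(1-\beta)\bar\eta_t+\beta j(\Omega_t,K_t),\tag{7}$$
$$W_{t+1}=(1-\beta)W_t+\beta(S+\mathcal L_{K_t}\Omega_t),\qquad \Omega_t=W_t+U_t,\qquad K_{t+1}=K_t-\alpha E_t.\tag{8}$$
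The actor equation applies for $t\ge0$. These identities hold whatever the behavior gains are.

### A.1 Trace analysis

The next proof combines an excitation argument for products of projections [Guo, 1994] with the weighting used by Hairer and Mattingly [2011].

**Lemma 2.** *For each compact set $\mathbb K$ of stabilizing gains there are $C,\rho_{\mathbb K}>0$ with the following property. Suppose that, for all $t$, the gain $K_t^{\rm b}$ lies in $\mathbb K$, $K^{\rm b}_{t+1}$ is $\mathcal H_t$-measurable, and $\|K^{\rm b}_{t+1}-K^{\rm b}_t\|\le\rho_{\mathbb K}$. Then $\mathbb P(\|M_t\|>y)\le Ce^{-y/C}$ for all $t$ and $y>0$.*

*Proof.* Let $\hat\varphi=\varphi/\|\varphi\|$ and $\Pi_t=I-\hat\varphi_t\hat\varphi_t^\top$. Then $M_{t+1}=M_t\Pi_t+I$, so
$$M_t=\sum_{s=-T_0}^t\Pi_s\Pi_{s+1}\cdots\Pi_{t-1}.$$
Fix $s$ and a unit vector $v$, and put $v_i=\Pi_i\cdots\Pi_sv$. This vector is $\mathcal H_i$-measurable, and
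$$\|v_{i+1}\|^2=\|v_i\|^2-(\hat\varphi_{i+1}^\top v_i)^2 .$$

The successor $z'$ of a pair $z$ under a gain $K$ has a density. For $v\ne0$, the function $\varphi(\cdot)^\top v$ is a nonzero polynomial. Hence $\mathbb E(\hat\varphi(z')^\top v)^2$ is positive, and it is continuous in $(z,K,v)$ by bounded convergence. By compactness, for each $y$ there is $q(y)\in(0,1]$ such that
$$\mathbb E(\hat\varphi(z')^\top v)^2\ge q(y)\|v\|^2\qquad\text{whenever } z^\top Sz\le y,\ K\in\mathbb K .$$
Let $\bar J=\max_{\mathbb K}J$.

*Stationary sampling.* Given $\mathcal H_i$, the pair $z_{i+1}$ is distributed as the successor of a stationary pair. The cost of that pair is at most $2\bar J$ with probability at least $1/2$. Thus $\mathbb E[\|v_{i+1}\|^2\mid\mathcal H_i]\le(1-q(2\bar J)/2)\|v_i\|^2$.

*Trajectory sampling.* Put $Y_i=z_i^\top\Omega_{K_i^{\rm b}}z_i\ge z_i^\top Sz_i$. Choose $\rho_{\mathbb K}$ so that $\Omega_{K^{\rm b}_{i+1}}\preceq\Omega_{K^{\rm b}_i}+S/2$, and choose $a\in(0,1)$ with $S/2\succeq a\Omega_K$ on $\mathbb K$. By (1),
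$$\mathbb E[Y_{i+1}\mid\mathcal H_i]=z_i^\top(\Omega_{K^{\rm b}_{i+1}}-S)z_i+J(K^{\rm b}_{i+1})\le(1-a)Y_i+\bar J .$$
In particular, $\sup_i\mathbb EY_i\le C$. Take $y=4\bar J/a$, $q=q(y)$ and $h=q/(2\bar J)$. Then
$$\begin{aligned}\mathbb E\big[\|v_{i+1}\|^2(1+hY_{i+1})\mid\mathcal H_i\big]&\le\|v_i\|^2\big(1-q\mathbf 1\{Y_i\le y\}+q/2+(1-a)hY_i\big)\\&\le\|v_i\|^2\big(1-q/2+(1-a/2)hY_i\big).\end{aligned}$$
The last step uses $ahY_i/2>q$ when $Y_i>y$. So $\mathbb E[\|v_i\|^2(1+hY_i)]$ contracts by the factor $1-\min(q,a)/2$ at each step.

In both cases, summing over an orthonormal basis of vectors $v$ gives $\mathbb E\|\Pi_s\cdots\Pi_{t-1}\|\le Ce^{-(t-s)/C}$. For each integer $i\ge0$,
$$\|M_t\|\le i+\sum_{s\le t-i}\|\Pi_s\cdots\Pi_{t-1}\| .$$
By Markov's inequality, the sum exceeds $1$ with probability at most $Ce^{-i/C}$. ∎

### A.2 Interconnected iteration analysis

This subsection and the next are deterministic. We study (8) for $t\ge0$, with arbitrary symmetric perturbations satisfying $\|U_t\|\le\varepsilon_t$.

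Given a rate $\kappa_1$, call a nonnegative sequence $y_t$ *dominated* if
$$y_t\le C(1-\kappa_1\beta)^t+\sum_{s=0}^t\gamma_{t,s}\varepsilon_s,\qquad \gamma_{t,s}\ge0,\qquad\sum_s\gamma_{t,s}\le C,$$
where the weights do not depend on the perturbations. We use the following closure rule:

> If $y'$ is dominated, $y_0\le C$, and $y_{t+1}\le(1-a)y_t+Cay_t'$ with $2\kappa_1\beta\le a\le1$, then $y$ is dominated.

It follows by unrolling the recursion, because $\sum_{i<t}a(1-a)^{t-1-i}(1-\kappa_1\beta)^i\le2(1-\kappa_1\beta)^t$.

**Lemma 3.** *Fix any gain $K_0$, a compact set $\mathcal W$ of positive definite matrices, and $\underline c>0$. There are $r,\bar\varepsilon>0$ and $\kappa_1\in(0,1/4]$ with the following property. Let $W_0\in\mathcal W$ and $\underline c\beta\le\alpha\le\bar\varepsilon$. At all times $t$ with $\max_{s\le t}\varepsilon_s\le\bar\varepsilon$:*

1. *$W_t\succeq0$, $\Omega_t\succeq rI$ and $\alpha\|\Omega_t\|\le1/4$.*
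2. *$\|W_t-\Omega^*\|+\|\Omega_t-\Omega^*\|+\|\tilde K_t\|$ is dominated, and in particular bounded.*
3. *If also $\|\Omega_{s+1}-\Omega_s\|\le\beta L$ for $s<t$, then $\|K_{t+1}-K_t\|\le C\big(\alpha(1-\alpha r)^t+\beta L\big)$.*

*Proof.* We take $\bar\varepsilon\le\min(1,\underline c)$, so that $\beta\le1$.

*Lower bound on the critic.* Choose $\nu_0\in[0,1)$ with $W\succeq(1-\nu_0)\Omega^*$ on $\mathcal W$, and $\mu\in(0,1]$ with $S\succeq\mu\Omega^*$. Put $\varepsilon_t'=\varepsilon_t/\lambda_{\min}(S)$, so that $U_t\succeq-\varepsilon_t'\Omega^*$. Define
$$\nu_{t+1}=(1-\beta\mu)\nu_t+\beta\varepsilon_t',\qquad X_t=W_t-(1-\nu_t)\Omega^* .$$
For small $\bar\varepsilon$ we have $\nu_t+\varepsilon_t'\le(1+\nu_0)/2$.

We claim that $X_t\succeq0$, which is true at $t=0$. If it is true at $t$, then $\Omega_t\succeq(1-\nu_t-\varepsilon_t')\Omega^*$. By Lemma 1(2),
$$S+\mathcal L_{K_t}\Omega_t\succeq S+(1-\nu_t-\varepsilon_t')(\Omega^*-S)\succeq\big(1-(1-\mu)\nu_t-\varepsilon_t'\big)\Omega^* .$$
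Substituting into (8) gives $X_{t+1}\succeq0$. Hence $W_t\succeq0$ and $\Omega_t\succeq rI$, with $r=(1-\nu_0)\lambda_{\min}(S)/2$.

*Exchanging $K_t$ for $K^*$.* Let $N_t=\tilde K_t^\top\tilde K_t$. The actor update gives
$$N_{t+1}-N_t=-\alpha(\tilde K_t^\top E_t+E_t^\top\tilde K_t)+\alpha^2E_t^\top E_t .$$
Combining this with (2) for $\Gamma=-\tilde K_t$, we obtain
$$\mathcal P_{K_t}\Omega_t+\frac{N_{t+1}-N_t}\alpha=\mathcal P_{K^*}\Omega_t-\Theta_t,\qquad \Theta_t:=\tilde K_t^\top G_t\tilde K_t-\alpha E_t^\top E_t .$$
Apply $\beta\mathcal F$, and use (8) together with $\Omega^*=S+\mathcal L_*\Omega^*$:
$$W_{t+1}-W_t+\frac\beta\alpha\mathcal F(N_{t+1}-N_t)=\beta\Big[(\mathcal L_*-I)(W_t-\Omega^*)+\mathcal L_*U_t-\mathcal F\Theta_t\Big].\tag{9}$$

*The potential.* Define the linear functional $\Lambda(X)=\mathrm{Tr}\sum_{i\ge0}\mathcal L_*^iX$. It satisfies $\Lambda(X-\mathcal L_*X)=\mathrm{Tr}X$, and $\mathrm{Tr}X\le\Lambda(X)\le C\,\mathrm{Tr}X$ for $X\succeq0$. With $b=(1+\mathrm{Tr}\,\Omega^*)/\mu$, put
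$$V_t=\Lambda(X_t)+\frac\beta\alpha\Lambda(\mathcal FN_t)+b\nu_t=\Lambda(W_t-\Omega^*)+\frac\beta\alpha\Lambda(\mathcal FN_t)+\big(b+\Lambda(\Omega^*)\big)\nu_t .$$
The three terms in the first expression are nonnegative, and $\|W_t-\Omega^*\|\le V_t$. Applying $\Lambda$ to (9) and using $\mathrm{Tr}(W_t-\Omega^*)=\mathrm{Tr}X_t-\nu_t\mathrm{Tr}\,\Omega^*$ gives
$$V_{t+1}-V_t\le\beta\big[-\mathrm{Tr}X_t-\nu_t-\Lambda(\mathcal F\Theta_t)+C\varepsilon_t\big].$$

Write $E_t=G_t\tilde K_t+E_t^\circ$, where $E_t^\circ=E(\Omega_t-\Omega^*,K^*)$. Then $\|E_t^\circ\|\le C(V_t+\varepsilon_t)$. If $\alpha\|\Omega_t\|\le1/4$, we get
$$\Theta_t\succeq\tilde K_t^\top(G_t-2\alpha G_t^2)\tilde K_t-2\alpha E_t^{\circ\top}E_t^\circ\succeq\frac r2N_t-C\alpha(V_t+\varepsilon_t)^2I .$$
Since $\beta/\alpha\le1/\underline c$, there is a constant $\kappa_1\le\min(1/4,\underline c\,r/2)$ such that
$$\mathrm{Tr}X_t+\nu_t+\frac r2\Lambda(\mathcal FN_t)\ge4\kappa_1V_t .$$
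Therefore, whenever $\alpha\|\Omega_t\|\le1/4$,
$$V_{t+1}\le(1-4\kappa_1\beta)V_t+C\beta\varepsilon_t+C\alpha\beta(V_t+\varepsilon_t)^2 .$$

Let $\bar V\ge1$ be a constant bounding $V_0$ for all $W_0\in\mathcal W$ and $\beta/\alpha\le1/\underline c$. If $V_t\le\bar V$, then $\|\Omega_t\|\le\|\Omega^*\|+\bar V+1$. For $\bar\varepsilon$ small in terms of $\bar V$, it follows that $\alpha\|\Omega_t\|\le1/4$ and
$$V_{t+1}\le(1-2\kappa_1\beta)V_t+C\beta\varepsilon_t\le\bar V .$$
By induction, part 1 holds and $V_t$ is dominated.

*The actor.* We have $\tilde K_{t+1}=(I-\alpha G_t)\tilde K_t-\alpha E_t^\circ$, so
$$\|\tilde K_{t+1}\|\le(1-\alpha r)\|\tilde K_t\|+C\alpha(V_t+\varepsilon_t).$$
As $\alpha r\ge2\kappa_1\beta$, the closure rule proves part 2. Finally,
$$E_{s+1}=(I-\alpha G_s)E_s+E(\Omega_{s+1}-\Omega_s,K_{s+1}).$$
Hence $\|E_t\|\le C(1-\alpha r)^t+C\beta L/(\alpha r)$, and multiplying by $\alpha$ proves part 3. ∎

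### A.3 Closed-loop stability analysis

**Lemma 4.** *Let $K_0$ be stabilizing and $\mathcal W=\{W:\frac12\Omega_{K_0}\preceq W\preceq2\Omega_{K_0}\}$. There is $\varepsilon^\circ>0$ with the following property. Suppose the hypotheses of Lemma 3(3) hold up to time $t$ with some $L\ge1$, and that*
$$\|W_0-\Omega_{K_0}\|\le\varepsilon^\circ,\qquad L\max_{s\le t}\varepsilon_s\le\varepsilon^\circ .$$
*Then $K_t$ is stabilizing and $J(K_t)\le2J(K_0)$.*

*Proof.* Put
$$\Delta_s=S+\mathcal L_{K_s}W_s-W_s,\qquad a_s=\max(0,\lambda_{\max}(\Delta_s)),\qquad \iota_s=\varepsilon_s(\beta+\|K_{s+1}-K_s\|).$$
Then $a_0\le C\varepsilon^\circ$ and $W_{s+1}-W_s=\beta(\Delta_s+\mathcal L_{K_s}U_s)$. By (2),
$$(\mathcal P_{K_{s+1}}-\mathcal P_{K_s})\Omega_s=-\alpha E_s^\top(2I-\alpha G_s)E_s\preceq0 .$$
The gains are bounded, so $(\mathcal P_{K_{s+1}}-\mathcal P_{K_s})W_s\preceq C\iota_sI$. Consequently,
$$\begin{aligned}\Delta_{s+1}&=\Delta_s+(\mathcal L_{K_{s+1}}-\mathcal L_{K_s})W_s+(\mathcal L_{K_{s+1}}-I)(W_{s+1}-W_s)\\&\preceq(1-\beta)\Delta_s+\beta\mathcal L_{K_{s+1}}\Delta_s+C\iota_sI .\end{aligned}$$
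Since $\mathcal L_K$ and $j(\cdot,K)$ are linear and order preserving, we obtain
$$a_{s+1}\le(1+C\beta)a_s+C\iota_s,\qquad j(W_{s+1},K_{s+1})\le j(W_s,K_s)+C(\beta a_s+\iota_s).$$

Fix a constant $H$. If $t\le H/\beta$, Lemma 3(3) gives $\sum_{s<t}\iota_s\le C(1+H)\varepsilon^\circ$. Gronwall's inequality then gives
$$a_t\le C_H\varepsilon^\circ,\qquad j(W_t,K_t)\le J(K_0)+C_H\varepsilon^\circ .$$
If $t>H/\beta$, Lemma 3(2) gives
$$\|\Delta_t\|+|j(W_t,K_t)-J^*|\le C(e^{-\kappa_1H}+\varepsilon^\circ).$$
Choose $H$ large and then $\varepsilon^\circ$ small. In both cases, $\Delta_t\preceq S/3$ and $j(W_t,K_t)\le\frac43J(K_0)$. By Lemma 1(1), $K_t$ is stabilizing and $\Omega_{K_t}\preceq\frac32W_t$. Thus $J(K_t)\le\frac32j(W_t,K_t)\le2J(K_0)$. ∎

### A.4 Global convergence analysis

**Proof of Theorem 1.** The constant $\kappa\le\kappa_1$ is chosen last, and the other constants do not depend on it. We take $\varepsilon_t=\|\Xi_t\|$.

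*An auxiliary run.* Off-policy, let $\mathbb K$ consist of the behavior gain and let $\mathcal W=\{\Omega_0\}$. On-policy, take $\mathcal W$ from Lemma 4 and let $\mathbb K$ be the compact set of stabilizing gains with $J\le2J(K_0)$.

In the on-policy case, let $\tau$ be the first time at which $K_\tau\notin\mathbb K$ or $\|K_\tau-K_{\tau-1}\|>\rho_{\mathbb K}$. We analyze the run that uses $K_t^{\rm b}=K_{\tau-1}$ for $t\ge\tau$. It agrees with the actual run before $\tau$, and it satisfies the hypotheses of Lemma 2.

*Small perturbations give bounded iterates.* For the warm-up, use the norm
$$\|X\|_0=\min\{a\ge0:-a\Omega_{K_0}\preceq X\preceq a\Omega_{K_0}\}.$$
Choose $\mu_0\in(0,1]$ with $S\succeq\mu_0\Omega_{K_0}$. Then $\mathcal L_{K_0}$ has norm at most $1-\mu_0$. For $t<0$, (8) gives
$$\|W_{t+1}-\Omega_{K_0}\|_0\le(1-\beta\mu_0)\|W_t-\Omega_{K_0}\|_0+\beta\|U_t\|_0 .$$
Since $\beta T\ge1/\kappa$, it follows that
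$$\|W_0-\Omega_{K_0}\|\le C\Big(e^{-\mu_0/\kappa}+\max_{s<0}\varepsilon_s\Big).\tag{10}$$
Shrink $\bar\varepsilon$ and $\kappa$ so that (10) gives $W_0\in\mathcal W$ whenever $\max_{s<0}\varepsilon_s\le\bar\varepsilon$. The warm-up recursion, Lemma 3 and (7) now provide a constant $C_0$ such that, in both settings,
$$\max_{s\le t}\varepsilon_s\le\bar\varepsilon\quad\Longrightarrow\quad\max_{s\le t}\big(\|\theta_s\|+\|K_s\|\big)\le C_0.\tag{11}$$

*The event $\mathcal E$.* Let $\chi_t=1+\|F_t\|^2+\|w_t\|^2+\|\zeta_t\|^2$. This variable is sub-exponential and independent of $\mathcal H_t$. By Lemma 2 and a union bound, there is $C_1$ such that, with probability at least $1-p/2$,
$$\|M_t\|\le C_1\ell\quad\text{and}\quad\chi_t\le C_1\ell\qquad\text{at all times of the run}.\tag{12}$$
Define the martingale differences and their filtered sum
$$m_t=\xi_t\psi_t\,\mathbf 1\{\|\theta_t\|+\|K_t\|\le C_0,\ \|M_t\|\le C_1\ell\},\qquad Z_t=\beta\sum_{s<t}(1-\beta)^{t-1-s}m_s .$$
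When the indicator equals one, $|\xi_t|\le C(1+\|z_t\|^2)\chi_t\le C\|\varphi_t\|\chi_t$. Also $\|\psi_t\|\le\|M_t\|/\|\varphi_t\|$. The size of the state cancels, leaving
$$\|m_t\|\le C\min(\|M_t\|,\ell)\,\chi_t .$$
Lemma 2 and orthogonality give $\mathbb E\|m_t\|^2\le C$ and $\mathbb E\|Z_t\|^2\le C\beta$.

Each coordinate of $m_t$ is conditionally sub-exponential with scale $C\ell$. For deterministic weights $a=(a_s)$, the martingale Bernstein inequality bounds each coordinate of $\sum_sa_sm_s$ by $C\ell(\|a\|_2\sqrt y+\|a\|_\infty y)$, with probability at least $1-2e^{-y}$. The weights of $Z_t$ satisfy $\|a\|_2^2\le\beta$ and $\|a\|_\infty\le\beta$. Take $y=C\ell$ and a union bound. With probability at least $1-p/2$,
$$\max_{t\le T}\|Z_t\|\le C\sqrt{\beta\ell^3}.\tag{13}$$
Let $\mathcal E$ be the event on which (12) and (13) hold.

*The perturbations stay small.* Work on $\mathcal E$, and suppose that $\varepsilon_s\le\bar\varepsilon$ for all $s\le t$, where $t<T$. This holds initially. By (11) and (12), for $s\le t$ we have $\|g_s\|\le C$, $m_s=\xi_s\psi_s$, and
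$$\|\theta_{s+1}-\theta_s\|=\beta\|\psi_s\varphi_s^\top g_s+m_s\|\le C\beta\ell^2 .$$
Thus Lemma 3(3) applies with $L=C\ell^2$. Since $g_s$ is a polynomial in $(\theta_s,K_s)$, for $s<t$ we get
$$\|g_{s+1}-g_s\|\le C\beta\ell^2+C\alpha(1-\alpha r)^s\,\mathbf 1\{s\ge0\}.\tag{14}$$
The last terms in (14) have total at most $C/r$, regardless of $\alpha$.

Put $a_s=\beta(1-\beta)^{t-s}$ and $s_0=-T_0$. By (6) and summation by parts,
$$\begin{aligned}\Xi_{t+1}-Z_{t+1}&=\sum_{s=s_0}^ta_s(M_s-M_{s+1})g_s\\&=a_{s_0}M_{s_0}g_{s_0}-a_tM_{t+1}g_t+\sum_{s=s_0+1}^tM_s(a_sg_s-a_{s-1}g_{s-1}).\end{aligned}$$
We have $a_s\le\beta$, $\sum_sa_s\le1$ and $\sum_s|a_s-a_{s-1}|\le\beta$. Together with (12) and (14), these give $\|\Xi_{t+1}-Z_{t+1}\|\le C\beta\ell^3$. By (13) and (4), $\varepsilon_{t+1}\le C\sqrt{\beta\ell^3}\le\bar\varepsilon$ when $\kappa$ is small. This closes the induction. Since $\beta\ell^6\le1$, for all $t\le T$ we conclude that
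$$\mathbf 1_{\mathcal E}\,\varepsilon_t^2\le C\beta\ell^3,\qquad \mathbb E[\mathbf 1_{\mathcal E}\,\varepsilon_t^2]\le C(\beta+\beta^2\ell^6)\le C\beta.\tag{15}$$

*The auxiliary run is the actual run.* In the on-policy setting, on $\mathcal E$, we have $L\varepsilon_t\le C\sqrt{\beta\ell^7}\le C\sqrt\kappa$. Together with (10), this verifies the hypotheses of Lemma 4 for small $\kappa$. So $K_t\in\mathbb K$ for all $t\le T$. Moreover, $\|K_{t+1}-K_t\|\le C\alpha\le\rho_{\mathbb K}$. Hence $\tau>T$ on $\mathcal E$, which also proves the stability claim.

*Error bounds.* On $\mathcal E$, (7) gives
$$|\bar\eta_{t+1}-J^*|\le(1-\beta)|\bar\eta_t-J^*|+C\beta\big(\|\Omega_t-\Omega^*\|+\|\tilde K_t\|\big).$$
By Lemma 3(2) and the closure rule, $\mathrm{err}_t$ is dominated, with deterministic weights. The first bound in (15) gives the pathwise estimate. The second, with Minkowski's inequality, gives the mean-square estimate. ∎

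**Proof of Corollary 1.** Condition (4) holds for large $T$, with any $\underline c\le c$. On-policy, Lemma 1(3) gives, on $\mathcal E$,
$$\|\theta_t-\theta_{K_t}\|^2+J(K_t)-J^*\le C\,\mathrm{err}_t^2 .$$
Parts 1 and 2 now follow from Theorem 1. Off-policy, the pathwise bound first places $K_T$ in a compact stabilizing neighborhood of $K^*$, and the same argument gives part 2.

Part 3 uses the averaging argument of Polyak and Juditsky [1992]. Let $\langle\cdot\rangle$ denote the average over $T/2\le t<T$, and put $\varrho^2=\beta\ell^3$. On $\mathcal E$, we have $\mathrm{err}_t\le C\varrho$ for $t\ge T/2$. Since $\beta=T^{-2/3}$, we also have $\varrho/(\beta T)\le\varrho^2$.

Telescoping the actor update gives $\|\langle E_t\rangle\|\le C\varrho/(\alpha T)\le C\varrho^2$. Summation by parts with (12) and (14) gives
$$\|\langle(M_t-M_{t+1})g_t\rangle\|\le C(\ell/T+\beta\ell^3)\le C\varrho^2 .$$
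Telescoping (5) therefore gives $\|\langle g_t\rangle+\langle m_t\rangle\|\le C\varrho^2$.

By (2) and $E(\Omega^*,K^*)=0$,
$$\begin{aligned}S+\mathcal L_{K_t}\Omega_t-\Omega_t&=(\mathcal L_*-I)(\Omega_t-\Omega^*)+\mathcal O(\varrho^2),\\ E_t&=(\Omega^*)^{22}\tilde K_t+E(\Omega_t-\Omega^*,K^*)+\mathcal O(\varrho^2).\end{aligned}$$
The left side of the first line is the matrix part of $g_t$. Both $\mathcal L_*-I$ and $(\Omega^*)^{22}$ are invertible, so averaging the two lines yields
$$\|\bar K-K^*\|\le C\big(\|\langle m_t\rangle\|+\varrho^2\big)\quad\text{on }\mathcal E.$$
By orthogonality, $\mathbb E\|\langle m_t\rangle\|^2\le C/T$, and $\varrho^4=T^{-4/3}\ell^6\le1/T$ for large $T$. On $\mathcal E$, the gain $\bar K$ is within $C\varrho$ of $K^*$, so Lemma 1(3) finishes the proof. ∎

## B Proof of Lemma 1

*Part 1.* Iterating the hypothesis gives $a\sum_{i<n}\mathcal L_K^iS\preceq W$ for all $n$. Hence $\mathcal L_K^iS\to0$. Every symmetric matrix lies between two multiples of $S$, so $\mathcal L_K^i\to0$. Thus $K$ is stabilizing and $\Omega_K=\sum_i\mathcal L_K^iS\preceq W/a$.

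*Part 2.* We have
$$J(K)\ge\lambda_{\min}(D_0)\,\mathrm{Tr}\,\mathcal P_K\Omega_K,\qquad \mathcal P_K\Omega_K\succeq K^\top RK,\qquad \Omega_K=S+\mathcal F\mathcal P_K\Omega_K .$$
So $(K,\Omega_K)$ is bounded on each sublevel set. Any limit point $(K,\Omega)$ satisfies $\Omega=S+\mathcal L_K\Omega$ with $\Omega\succeq0$. By part 1, $K$ is stabilizing and $\Omega=\Omega_K$. This proves compactness and the existence of $K^*$.

Suppose $E(\Omega^*,K^*)\ne0$, and let $K'=((\Omega^*)^{22})^{-1}(\Omega^*)^{21}$. By (2), $\mathcal P_{K'}\Omega^*\preceq\mathcal P_{K^*}\Omega^*$, and the two matrices differ. Part 1 gives $\Omega_{K'}\preceq\Omega^*$. Then $J(K')\le j(\Omega^*,K')<J^*$, a contradiction. So $E(\Omega^*,K^*)=0$, and (2) gives $\mathcal L_K\Omega^*\succeq\mathcal L_{K^*}\Omega^*=\Omega^*-S$.

*Part 3.* The map $K\mapsto\theta_K$ is smooth on the open set of stabilizing gains, and $\nabla J(K^*)=0$. Use Taylor's theorem near $K^*$ and boundedness on the rest of the compact set. ∎

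## C Proof of Proposition 1

The algorithm of Chen et al. samples from the stationary distribution. With $\beta=T^{-1/2}$, and while its projections are inactive, it performs
$$\Omega_{t+1}=\Omega_t+\beta\delta_tz_tz_t^\top,\qquad\eta_{t+1}=\eta_t+\beta(c_t-\eta_t),\qquad K_{t+1}=K_t-c\beta E_t .$$
For $h>0$, take
$$A=0,\quad B=h,\quad Q=h^{-2},\quad R=\sigma=1,\quad D_0=29h^2,\quad K_0=\frac1{2h}.$$
In the coordinate $\hat x=x/h$, the system is $\hat x'=u+\mathcal N(0,29)$, with cost $\hat x^2+u^2$. The gain becomes $\hat K=hK$, and $|A-BK|=|\hat K|$. The stationary variance of $u$ and the average cost are
$$v=\frac{1+29\hat K^2}{1-\hat K^2},\qquad J=29+2v .$$
In this coordinate the exact initial critic is $\hat\Omega=\mathrm{diag}(1,8/3)$, with $\eta=51$.

The updates of $\hat\Omega^{11}$ and $\hat\Omega^{21}$ carry factors $h^4$ and $h^2$, and nothing else depends on $h$. So the mean differential equation extends smoothly to $h=0$ on $\{|\hat K|<1\}$. At $h=0$, these two entries stay at $1$ and $0$.

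Write $G=\hat\Omega^{22}$. At $h=0$, the mean of the TD error given $z$ is $(2-(1-\hat K^2)G)u^2$ plus a constant, and its overall mean is $J-\eta$. Since $\mathrm{Var}(u^2)=2v^2$, the mean equation is
$$\dot{\hat K}=-cG\hat K,\qquad\dot\eta=J-\eta,\qquad\dot G=2v^2\big(2-(1-\hat K^2)G\big)+v(J-\eta).$$
In particular, $\hat K(s)=\frac12\exp(-c\int_0^sG)$.

Fix $\lambda'\in(\lambda,1)$. Suppose that $\hat K\le\lambda'$ on $[0,1]$ along a sequence $c\to\infty$. Then $(G,\eta)$ solves a linear equation with uniformly bounded coefficients, so a subsequence converges uniformly to some $(G_\infty,\eta_\infty)$. Let $(0,s_1)\subseteq(0,1)$ be the maximal initial interval on which $\int_0^sG_\infty>0$. It is nonempty because $G_\infty(0)=8/3$.

On this interval $\hat K\to0$, so $v\to1$ and $J\to31$. Solving the limiting equations on $[0,s_1]$ gives
$$\eta_\infty(s)=31+20e^{-s},\qquad G_\infty(s)=2-20e^{-s}+\tfrac{62}3e^{-2s}.$$
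The last expression changes sign exactly once on $[0,1]$, from positive to negative, and its integral over $[0,1]$ is less than $-1.7$. Hence $s_1<1$, $\int_0^{s_1}G_\infty=0$ and $G_\infty(s_1)<0$. By continuity, $\int_0^sG_\infty<0$ just after $s_1$. At such times $\hat K(s)\to\infty$, a contradiction.

So for every large $c$, the solution at $h=0$ reaches $\lambda'$ by time $1$. Fix such a $c$. By continuous dependence, for small $h>0$ the solution exceeds $\lambda$ by time $1$, while staying until then in a compact subset of $\{|\hat K|<1\}$.

Fix this $h$, and take projection balls that contain this piece of the solution in their interiors. Near it, the mean field is Lipschitz and the sampling noise has bounded conditional variance. By Doob's and Gronwall's inequalities, the iterates follow it uniformly, in probability, as $T\to\infty$. They therefore reach $\lambda<\hat K_t<1$ with probability tending to one, and at such a time $J(K_t)\ge2v\ge2/(1-\lambda^2)$. ∎
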